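# Persistently Excited Adaptive Systems Can Burst from Stabilizing Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent excitation of the reference model makes model reference adaptive control uniformly asymptotically stable in the large. Jenkins, Annaswamy, Lavretsky and Gibson showed that it does not give exponential stability in the large, by constructing for a scalar plant an unbounded invariant region on which the state rate is bounded. We show that this construction extends to every bounded reference input, but that its analogue can fail at every plant order above one.

Consider the standard adaptive law with an open-loop reference model, an initial plant state of norm at most one, and a stabilizing initial gain whose parameter error has large size $R$. For every controllable single-input plant of order at least six, and every multisine reference satisfying a generic phase condition, there is an open set of gain directions from which the tracking error stays bounded for a time of order $R^2$ and then bursts to size $\sqrt R$. This holds outside a set of initial conditions of exponentially small measure, with or without a small disturbance. The same is true at orders four and five if the reference contains a low enough nonzero frequency, and at order three under a further sign condition. For undisturbed second-order plants in companion form, driven by a sinusoid satisfying an explicit phase-lag condition, any prescribed number of bursts occurs from every stabilizing direction, again for large $R$ and outside an exponentially small set. For the undisturbed error, measured modulo the input direction, the exponent $1/2$ is optimal.

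## 1. Introduction

The conditions under which an adaptive controller learns its parameters are classical. Morgan and Narendra [7] characterized uniform asymptotic stability of the underlying linear time-varying equations, and Boyd and Sastry [2] expressed the required excitation through the spectrum of the reference input. These results say little about the route a solution takes to the origin, and the transients of stable adaptive systems can be poor [13].

Jenkins, Annaswamy, Lavretsky and Gibson [5] described this route for a scalar plant with a constant reference. They constructed an unbounded invariant region on which the error velocity is bounded. In this region a large stabilizing gain holds the plant state near zero, so the regressor loses its excitation and the parameter creeps toward its true value. This rules out exponential stability in the large. Nouwens, Annaswamy and Lavretsky [10] found regions of bounded velocity for higher-order plants as well. The picture these results suggest is that a large stabilizing gain costs time and nothing else.

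This paper shows how far that picture extends. It is correct for scalar plants and all bounded references. At every higher order it can be false: adaptation carries the gain out of the stabilizing set, and the long quiet period ends in a burst of the tracking error. In our examples the invariant sets with bounded velocity occupy an exponentially small part of the region where the solutions start. From order six on, no choice of reference model or Lyapunov matrix removes the phenomenon for a generic multisine reference.

Bursting itself is well known. The bursts in [1, 3, 12] come from insufficient excitation or from disturbances, and those in [4] from a modified update law. The destabilizing limit gains in [11] occur in a regulation problem without excitation. Here the plant is modeled exactly, the update law is unmodified, and the reference may be persistently exciting. We know of no earlier proof of late bursts from stabilizing gains in this setting.

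Two of our tools are borrowed. Averaging the update law along the frozen-gain response is the method of slow adaptation [6], although here the slowness is caused by the initial condition. The second-order example relies on delayed loss of stability, and the iteration in the Appendix follows Neishtadt [8, 9].

Section 2 defines the system. Section 3 gives the scalar result, an upper bound on bursts, and two lemmas on large gains. Section 4 proves that bursts occur, Section 5 works out two examples, and Section 6 concludes.

## 2. System and Definitions

We study the adaptive system of [5, Section 3.2], with an optional disturbance $d$:

$$
\dot x=Ax-B\theta^{\mathsf T}x+B(u+d),\qquad \dot x_m=Ax_m+Br,\qquad u=\hat\theta^{\mathsf T}x+r,\qquad \dot{\hat\theta}=-xe^{\mathsf T}PB .
$$

Here $A\in\mathbb R^{n\times n}$ is Hurwitz, $B\in\mathbb R^n$, the pair $(A,B)$ is controllable, and $A^{\mathsf T}P+PA=-Q\prec0$. The signals $r$ and $d$ are bounded, piecewise continuous functions of time. Unless stated otherwise, $d=0$. Put

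$$
e=x-x_m,\quad \phi=\hat\theta-\theta,\quad z=(e,\phi),\quad C=PB,\quad y=C^{\mathsf T}e,\quad y_m=C^{\mathsf T}x_m .
$$

The function $V=e^{\mathsf T}Pe+\phi^{\mathsf T}\phi$ satisfies $\dot V=-e^{\mathsf T}Qe+2yd$, so solutions exist for all $t\ge0$.

To describe parameter errors of size $R$, let $\epsilon=1/R$ and $\kappa=-\phi/R$. Then

$$
\dot x=A_\kappa x+B(r+d),\qquad \dot\kappa=\epsilon\, g(t,x), \tag{1}
$$

where $A_\kappa=A-RB\kappa^{\mathsf T}$ and $g(t,x)=x\,(C^{\mathsf T}x-y_m(t))$. Throughout, $R$ is sufficiently large. The letters $c$ and $K$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $R$, on time, on the disturbance, or on the initial condition within the stated set.

Define

$$
\chi(s)=\det(sI-A),\quad N(s)=\operatorname{adj}(sI-A)B,\quad p_\kappa(s)=\kappa^{\mathsf T}N(s),\quad G(s)=\frac{C^{\mathsf T}N(s)}{\chi(s)} .
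$$

By controllability, $\kappa\mapsto p_\kappa$ is a bijection onto the polynomials of degree at most $n-1$. The coefficient of $s^{n-1}$ in $p_\kappa$ is $\kappa^{\mathsf T}B$. The Lyapunov equation gives $\operatorname{Re}G(i\omega)>0$ for all real $\omega$. The characteristic polynomial of $A_\kappa$ is $\chi+Rp_\kappa$, and

$$
(sI-A_\kappa)N(s)=\big(\chi(s)+Rp_\kappa(s)\big)B. \tag{2}
$$

A *multisine* is a reference $r=\sum_{\omega\in\Omega}r_\omega e^{i\omega t}$, with $\Omega=-\Omega$ finite and $r_{-\omega}=\overline{r_\omega}\neq0$. For a multisine we always take $x_m$ to be the steady-state response. If $|\Omega|\ge n$, then $x_m$ is persistently exciting [2], and for $d=0$ the equilibrium $z=0$ is uniformly asymptotically stable in the large [5].

**Definition 1** (Stabilizing gains and typical initial conditions). The *stabilizing cone* is

$$
\mathsf H=\{\kappa:\ \kappa^{\mathsf T}B>0,\ p_\kappa\text{ is Hurwitz}\}.
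$$

For compact $\mathsf S\subset\mathsf H$, let

$$
\mathsf D_R(\mathsf S)=\{(x,\phi):\ \|x\|\le1,\ -\phi/R\in\mathsf S\}.
$$

A statement holds for *typical* initial conditions in $\mathsf D_R(\mathsf S)$ if, for all large $R$, it holds outside a set of Lebesgue measure at most $e^{-cR^2}$.

For large $R$, the matrix $A_\kappa$ is Hurwitz for all $\kappa\in\mathsf S$. Thus every solution starting in $\mathsf D_R(\mathsf S)$ starts with a stabilizing controller.

We measure the height of a burst by $\|\Pi e\|$, where $\Pi=I-BC^{\mathsf T}/(C^{\mathsf T}B)$ is the projection along $B$ onto $\ker C^{\mathsf T}$. Note that $\|e\|\ge c\|\Pi e\|$.

## 3. Transient Bounds for Adaptive Systems

### 3.1. Scalar Adaptive Control with a Bounded Reference

The invariant region of [5, Section 4.1] has a counterpart for every bounded reference.

**Theorem 1.** *Let $n=1$, $A=a<0$, $B=b>0$ and $|r|\le r_{\max}$. There are $k_*$ and $V_*$ such that the set*

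$$
\mathsf M=\{(t,x,\phi):\ \phi\le-k_*,\ |\phi x|\le r_{\max}+1\}\ \cup\ \{(t,x,\phi):\ V\le V_*\}
$$

*is invariant and $\dot z$ is bounded on it. Moreover, if $|x(0)|\le1$ and $\phi(0)\le-k_*$, then $\sup_t|e(t)|$ has a bound independent of $\phi(0)$.*

*Proof.* Let $k=-\phi$ and $x_{\max}=\sup|x_m|$. Choose $k_*>\max\{r_{\max}+1,\ C(1+x_{\max})/b\}$ and $V_*=P(1+x_{\max})^2+k_*^2$. We have

$$
\tfrac{d}{dt}(kx)=Cx^2(x-x_m)+akx-bk(kx-r).
$$

If $k\ge k_*$ and $|kx|=r_{\max}+1$, then $|x|\le1$ and $\frac d{dt}|kx|\le C(1+x_{\max})-bk<0$. A solution can therefore leave the first set only through $k=k_*$, where $V\le V_*$. Since $\dot V\le0$, the set $\mathsf M$ is invariant. Both $x$ and $\phi x$ are bounded on $\mathsf M$, and hence so is $\dot z$.

Finally, $\frac d{dt}|x|<0$ when $|x|=1$ and $k\ge k_*$. Thus $|x|\le1$ until $k=k_*$, and $V\le V_*$ afterwards. ∎

### 3.2. The Largest Possible Burst

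The Lyapunov function bounds the tracking error by $KR$. The next theorem gives a better bound at every order.

**Theorem 2.** *Let $r$ be any bounded reference, $\|x(0)\|\le1$ and $\|\phi(0)\|\le R$. Then for all $t\ge0$,*

$$
\|\Pi e(t)\|^2+\int_t^{t+1}\|e\|^2\,d\tau\le KR .
$$

*Proof.* We have $\frac d{dt}C^{\mathsf T}\phi=-y(y+y_m)\le-\frac12y^2+\frac12y_m^2$ and $\|\phi\|\le\sqrt{V(0)}\le KR$. Hence $\int_t^{t+1}y^2\,d\tau\le KR$.

Write $e=v+By/(C^{\mathsf T}B)$ with $v=\Pi e$. Since $v^{\mathsf T}PB=0$,

$$
\tfrac d{dt}\,v^{\mathsf T}Pv=2v^{\mathsf T}PAe\le-c\,v^{\mathsf T}Pv+Ky^2 .
$$

Therefore

$$
\|\Pi e(t)\|^2\le K+K\int_0^te^{-c(t-\tau)}y(\tau)^2\,d\tau. \tag{3}
$$

The right side is at most $KR$, and the theorem follows. ∎

### 3.3. Adaptive Control with Large Feedback Gains

Call a compact convex set $\mathsf U\subset\{\kappa^{\mathsf T}B>0\}$ *regular* if, for each $\kappa\in\mathsf U$, the roots of $p_\kappa$ are simple and none lies in $i\Omega$.

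On a regular set, $A_\kappa$ has eigenvalues $\lambda_1,\dots,\lambda_{n-1}$ that are smooth in $(\kappa,\epsilon)$ and equal the roots of $p_\kappa$ at $\epsilon=0$. The trace shows that the last eigenvalue is $\lambda_n=-R\kappa^{\mathsf T}B+O(1)$. By (2), the columns of

$$
T=\big[N(\lambda_1),\ \dots,\ N(\lambda_{n-1}),\ \lambda_n^{1-n}N(\lambda_n)\big]
$$

are eigenvectors. This matrix is smooth up to $\epsilon=0$, where its last column is $B$. It is invertible there, since a polynomial of degree at most $n-2$ with $n-1$ roots vanishes. In particular, the entries of $T^{-1}B$ satisfy $b_j=O(\epsilon)$ for $j<n$ and $b_n=O(1)$.

With the gain frozen, the forced response to $r$ is

$$
X(t,\kappa)=\epsilon\sum_{\omega\in\Omega}\frac{r_\omega e^{i\omega t}N(i\omega)}{\epsilon\chi(i\omega)+p_\kappa(i\omega)} .
$$

Both $X$ and $\partial_\kappa X$ are $O(\epsilon)$. The time average of $-Xy_m$ is $\epsilon F(\kappa)+O(\epsilon^2)$, where

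$$
F(\kappa)=-\sum_{\omega\in\Omega}|r_\omega|^2\,\frac{N(i\omega)\overline{G(i\omega)}}{p_\kappa(i\omega)}. \tag{4}
$$

We call $F$ the *drift*. Substituting $x=X+Tw$ in (1) gives

$$
\dot w_j=\lambda_jw_j+b_jd+O(f),\qquad f:=\|\dot\kappa\|\,(\|w\|+\epsilon),\qquad \|\dot\kappa\|\le K\epsilon(1+\|x\|)\|x\|. \tag{5}
$$

**Lemma 3.** *Let $\mathsf S\subset\mathsf H$ be a compact subset of the interior of a regular set $\mathsf U$, and let $|d|\le1$. Along every solution starting in $\mathsf D_R(\mathsf S)$, the matrix $A_\kappa$ is Hurwitz and $\|x(t)\|\le K(e^{-ct}+\epsilon)$ for $0\le t\le cR^2$.*

*Proof.* Fix a compact neighborhood of $\mathsf S$ in $\mathsf H\cap\mathsf U$. Suppose that $\kappa$ has stayed in it and that $\|w\|_\infty\le\|w(0)\|_\infty+1$. Then $f\le K\epsilon$, $\operatorname{Re}\lambda_j\le-c$ and $|b_j|\le K\epsilon|\operatorname{Re}\lambda_j|$. By (5),

$$
|w_j(t)|\le|w_j(0)|e^{-ct}+K\epsilon,\qquad \|\kappa(t)-\kappa(0)\|\le K(\epsilon+\epsilon^2t).
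$$

Neither supposition can therefore fail before time $cR^2$. ∎

In particular, $\phi^{\mathsf T}x$ and $\dot z$ are bounded for $K\log R\le t\le cR^2$. This is the slow motion found in [5, 10]. The next lemma says that few solutions remain small once a mode has had a long period of net growth.

**Lemma 4.** *Let $\mathsf U$ be regular and $|d|\le1$. Assume one of the following.*

*(a) $n\ge3$. On $\mathsf U$ the polynomial $p_\kappa$ has nonreal roots $\lambda_1=\overline{\lambda_2}$, and its other roots are real and less than $\min\{0,\operatorname{Re}\lambda_1\}$. The number $\eta>0$ is small enough, depending on $\mathsf U$.*

*(b) $n=2$, and $\eta>0$ is arbitrary.*

*Fix $K_0,\gamma>0$. Consider the initial conditions with $\|x(0)\|\le1$ for which there is $t_1\le K_0R^2$ such that*

$$
\kappa\in\mathsf U\ \text{ and }\ \|x\|\le\eta\sqrt R\ \text{ on }[0,t_1],\qquad \int_0^{t_1}\|x\|^2dt\le K_0R^2,\qquad \int_0^{t_1}\operatorname{Re}\lambda_1\,dt\ge\gamma R^2. \tag{6}
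$$

*They lie in a set of measure at most $e^{-\gamma R^2/2}$.*

*Proof.* Rounding $t_1$ down to an integer changes the last integral by $O(1)$, and there are $O(R^2)$ such integers. We may thus fix $t_1$ and estimate the compact set $\mathsf E$ on which (6) holds with $3\gamma/4$ in place of $\gamma$. Let $j_0=2$ in case (a) and $j_0=1$ in case (b).

*An invariant cone.* The difference of two solutions $(\tilde x,\tilde\kappa)$ and $(x,\kappa)$ from $\mathsf E$ satisfies

$$
\Delta\dot x=A_\kappa\Delta x-RB\tilde x^{\mathsf T}\Delta\kappa,\qquad 
\Delta\dot\kappa=\epsilon\big[(C^{\mathsf T}\tilde x-y_m)I+xC^{\mathsf T}\big]\Delta x .
$$

With $\tilde x=x$ these are also the variational equations. Put

$$
v=T^{-1}\Delta x,\qquad \xi=(v_1,\dots,v_{j_0},\sqrt R\,\Delta\kappa),\qquad \beta=\frac{1+\|x\|+\|\tilde x\|}{\sqrt R},
$$

where $T$ is evaluated at $\kappa(t)$. Then $\beta\le3\eta$ and $\int_0^{t_1}\beta\,dt\le KR^{3/2}$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{j_0},0,\dots,0)$. The bounds on $b_j$ and $\|\dot T\|\le K\beta^2$ give

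$$
\begin{aligned}
\dot\xi&=\Lambda\xi+O(\beta)(\|\xi\|+\|v\|),\\
\dot v_j&=\lambda_jv_j+O(\beta)(\|\xi\|+\|v\|)\qquad(j_0<j<n),\\
\dot v_n&=\lambda_nv_n+O(\beta R)\|\xi\|+O(\beta)\|v\|.
\end{aligned}\tag{7}
$$

Consider the cone $\max_{j>j_0}|v_j|\le h\|\xi\|$. At a nonzero boundary point, the logarithmic derivative of $\|\xi\|$ is at least $\min\{0,\operatorname{Re}\lambda_1\}-K\beta(1+h)$. That of a maximal $|v_j|$ is at most $\lambda_j+K\beta(1+1/h)$ if $j<n$, and at most $\lambda_n+K\beta(1+R/h)$ if $j=n$. Hence the cone is invariant, with $h=1$ in case (a) and with $h$ a large constant in case (b).

*Expansion of volume.* Split $\mathsf E$ into a bounded number of compact pieces. On each piece, arrange that $T$ at times $0$ and $t_1$ is as close as we please to two of its values, $T_0$ and $T_1$. Let $\pi_i(x,\kappa)$ consist of the first $j_0$ entries of $T_i^{-1}x$ together with $\sqrt R\,\kappa$. A conjugate pair of entries counts as two real coordinates.

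Slice a piece by the affine subspaces on which the remaining entries of $T_0^{-1}x$ are constant, and use $\pi_0$ as a coordinate on each slice. If the pieces are small enough, vectors parallel to a slice lie in the cone at time $0$. Moreover, vectors in the cone satisfy $\|\pi_i-\xi\|\le\frac12\|\xi\|$ at the corresponding time.

Let $\Psi$ send a point of a slice to $\pi_1(x(t_1),\kappa(t_1))$. Two points of the piece with the same image have $\xi(t_1)=0$. By the cone condition their solutions coincide at $t_1$. Thus $\Psi$ is injective on the part of the piece in the slice.

The variational flow carries the tangent space of the slice to a graph over $\xi$ inside the cone. On this graph (7) reads $\dot\xi=(\Lambda+O(\beta))\xi$. Liouville's formula gives

$$
|\det D\Psi|\ge c\exp\big(\tfrac34\gamma R^2-KR^{3/2}\big).
$$

The image lies in a ball of radius $K\sqrt R$. The change of variables formula and Fubini's theorem now bound the measure of $\mathsf E$ by $R^K\exp(-\frac34\gamma R^2+KR^{3/2})$. ∎

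## 4. Bursting in Persistently Excited Adaptive Systems

In both constructions below, the drift carries the gain out of $\mathsf H$. They differ in how the update law reacts to the resulting unstable mode. At order three and above it can make the mode more unstable. In the second-order example it restores stability, but only after a long delay.

### 4.1. Plants of Order Three and Higher

Let $p_{\kappa^*}(s)=(s^2+\nu^2)q(s)$, where $\nu>0$, $\nu\notin\Omega$, and $q$ is monic of degree $n-3$ with distinct negative roots. The derivative of the real part of the root $i\nu$, as $\kappa^*$ moves in a direction $v$, is

$$
\ell(v)=-\frac1{2\nu}\operatorname{Im}\frac{v^{\mathsf T}N(i\nu)}{q(i\nu)} .
$$

An oscillation $x=2\operatorname{Re}\big(e^{i\nu t}N(i\nu)\big)$ gives $g$ the mean value

$$
D=2\operatorname{Re}\Big(N(i\nu)\,\overline{C^{\mathsf T}N(i\nu)}\Big).
$$

**Definition 2** (Critical gain). Such a $\kappa^*$ is *critical* if $\ell(F(\kappa^*))>0$ and $\ell(D)>0$.

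**Lemma 5.** *A critical gain exists in each of the following cases.*

*(a) $n\ge6$, and $G(i\omega)$ is not real for some $\omega\in\Omega$.*

*(b) $\Omega$ meets $(0,\omega_0)$, and either $n\ge4$, or $n=3$ and $N(0)^{\mathsf T}N'(0)<0$. Here $\omega_0>0$ depends only on $A$, $B$ and $Q$.*

The rational function $\operatorname{Im}G(i\omega)$ behaves like $-C^{\mathsf T}B/\omega$ at infinity, so it has finitely many zeros. Case (a) excludes only the multisines whose frequencies all lie among these zeros.

*Proof.* Fix a positive $\omega\in\Omega$ as in the hypothesis, and abbreviate $N=N(i\omega)$ and $G=G(i\omega)$. For $\zeta\in\mathbb C$ put

$$
L(\zeta)=N^{\mathsf T}\operatorname{Re}(N\zeta)=\tfrac12\big(N^{\mathsf T}N\,\zeta+\|N\|^2\,\bar\zeta\big).
$$

The vectors $N$ and $\bar N$ are independent, and $\operatorname{Re}(\zeta L(\zeta))=\|\operatorname{Re}(N\zeta)\|^2$. Hence $L(\zeta)\ne0$ for $\zeta\neq0$.

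Fix $q$, set $\zeta=1/q(i\omega)$, and let $\nu\to\omega$. Only the terms $\pm\omega$ in (4) become singular, so

$$
\ell(D)\to-\frac1\omega\operatorname{Im}\Big[\zeta\,L\big(\overline{C^{\mathsf T}N}\big)\Big],\qquad
(\nu^2-\omega^2)\,\ell(F(\kappa^*))\to\frac{|r_\omega|^2}{\omega}\operatorname{Im}\big[\zeta\,L(\bar G\zeta)\big].
$$

It suffices to make the first limit positive and the second nonzero. A frequency $\nu$ close to $\omega$, on the appropriate side, then gives a critical gain.

For $n\ge4$, the argument of $\zeta$ can take any value in $(-(n-3)\pi/2,\,0)$. Also

$$
2\zeta L(\bar G\zeta)=N^{\mathsf T}N\,\bar G\zeta^2+\|N\|^2G\,|\zeta|^2 .
$$

If $G$ is not real, or if $N^{\mathsf T}N\neq0$, the second limit therefore vanishes for only finitely many of these arguments.

In case (a) the interval of arguments is longer than $\pi$. The first limit is then positive on an open subinterval, which proves the claim.

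In case (b), as $\omega\to0$ we have $N^{\mathsf T}N\to\|N(0)\|^2>0$ and $L(\overline{C^{\mathsf T}N})\to\|N(0)\|^2G(0)\chi(0)>0$. For $n\ge4$, an argument near $-\pi/4$ therefore works. For $n=3$ we have $\zeta=1$. For either function $\psi=C^{\mathsf T}N$ or $\psi=G$,

$$
\operatorname{Im}L\big(\overline{\psi(i\omega)}\big)=\omega\,\psi(0)\,N(0)^{\mathsf T}N'(0)+o(\omega),
$$

and $\psi(0)>0$. So for small $\omega$ the first limit is positive and the second is nonzero. ∎

**Theorem 6.** *Let $n\ge3$, let $r$ be a multisine, and suppose that a critical gain exists, as it does in both cases of Lemma 5. There are a closed ball $\mathsf S\subset\mathsf H$ and a number $d_{\max}>0$ such that the following hold for each disturbance with $|d|\le d_{\max}$, including $d=0$.*

*(i) Along every solution starting in $\mathsf D_R(\mathsf S)$, the matrix $A_\kappa$ is Hurwitz and $\|x(t)\|\le K(e^{-ct}+1/R)$ for $0\le t\le cR^2$.*

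*(ii) For typical initial conditions in $\mathsf D_R(\mathsf S)$, there is a time $t_*\in[cR^2,R^2]$ at which $\|\Pi e(t_*)\|\ge c\sqrt R$.*

*The exceptional set in (ii) may depend on $d$, but the constants do not.*

*Proof of (i).* Fix a regular ball $\mathsf U$ centered at the critical gain $\kappa^*$, small enough for Lemma 4(a), with $\lambda_1$ the root near $i\nu$. Since $\ell\ne0$, every neighborhood of $\kappa^*$ meets $\mathsf H$. Let $\mathsf S\subset\mathsf H$ be a closed ball within distance $\delta$ of $\kappa^*$, where $\delta$ is chosen below. Lemma 3 applies.

*Proof of (ii).* We choose small numbers in this order: $\varrho$ and $d_{\max}$, then $\mu\le\frac12$, then $\delta$ and $\eta$. Finally $R$ is taken large. Within this proof, $c$ and $K$ do not depend on these small numbers. Define the increasing function

$$
m(t)=\int_0^t\big(\epsilon^2+\epsilon|w_1|^2\big)\,d\tau .
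$$

Let $t_*$ be the first time at which

$$
\|x\|=\eta\sqrt R,\qquad\text{or}\qquad\|\kappa-\kappa^*\|=\varrho,\qquad\text{or}\qquad m=2\mu. \tag{8}
$$

Then $t_*\le2\mu R^2$. We show that the second event cannot occur and that the third is atypical.

*Step 1: the stable modes.* For $t\le t_*$ write $\langle h\rangle=\epsilon\int_0^th\,d\tau$, so that $m=\langle\epsilon\rangle+\langle|w_1|^2\rangle\le1$. Let $w_-=(w_3,\dots,w_n)$. By (5),

$$
\|\dot\kappa\|\le K\eta^2,\qquad f\le K\eta^2(\|w\|+\epsilon),\qquad f\le K\sqrt\epsilon\,(\|w\|+\epsilon)^2,
$$

and

$$
\|w_-(t)\|\le K\Big(e^{-ct}+\epsilon d_{\max}+\int_0^te^{-c(t-\tau)}f\,d\tau\Big). \tag{9}
$$

Young's inequality in $L^2$ gives $\langle\|w_-\|^2\rangle\le K\epsilon+K\eta^4(1+\langle\|w_-\|^2\rangle)$. We absorb the last term and then apply Young's inequality in $L^1$, obtaining

$$
\langle\|w_-\|^2\rangle+\langle f^2\rangle\le K\eta^4,\qquad \langle f\rangle\le K\sqrt\epsilon,\qquad \langle\|w_-\|\rangle\le K(d_{\max}m+\sqrt\epsilon). \tag{10}
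$$

*Step 2: the motion of the gain.* Insert $x=X+2\operatorname{Re}(w_1N(\lambda_1))+O(\|w_-\|)$ into $g$. This gives

$$
g=\epsilon\big(F(\kappa^*)+O(\varrho)\big)+|w_1|^2\big(D+O(\varrho)\big)+g_{\rm osc}+O\big(\|w_-\|+(\|w\|+\epsilon)(\|w_-\|+\epsilon)\big).
$$

By (10) and the Cauchy–Schwarz inequality, the last term contributes $O(d_{\max}m+\eta^2)$ to $\langle g\rangle$.

The term $g_{\rm osc}$ is a finite sum of real parts of terms $\psi\,w_1^le^{i\omega t}$, where $\psi=\psi(\kappa,\epsilon)$ and $\partial_\kappa\psi$ are bounded. There are three kinds:

- $l=2$ and $\omega=0$;
- $l=1$ and $\omega\in\Omega$;
- $l=0$ and $\omega\neq0$, in which case $\psi$ and $\partial_\kappa\psi$ are $O(\epsilon)$.

In each case $|l\lambda_1+i\omega|\ge c$ on $\mathsf U$. By (5), the term differs from the time derivative of $\psi w_1^le^{i\omega t}/(l\lambda_1+i\omega)$ by, respectively,

$$
O\big(|w_1|(\epsilon+f)\big),\qquad O(\epsilon d_{\max}+f),\qquad O(\epsilon\|\dot\kappa\|).
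$$

By (10), these errors contribute $O(d_{\max}m+\eta^2)$ to $\langle g\rangle$. The boundary terms are $O(\eta^2)$, because $|w_1|\le K\eta\sqrt R$. Since $\kappa(t)-\kappa(0)=\langle g\rangle$, we conclude that

$$
\kappa(t)-\kappa(0)=\langle\epsilon\rangle F(\kappa^*)+\langle|w_1|^2\rangle D+O\big((\varrho+d_{\max})m+\eta^2\big). \tag{11}
$$

Let $c_0=\frac14\min\{\ell(F(\kappa^*)),\ell(D)\}>0$. We have $\operatorname{Re}\lambda_1=\ell(\kappa-\kappa^*)+O(\varrho\|\kappa-\kappa^*\|+\epsilon)$. For small $\varrho$ and $d_{\max}$, (11) therefore gives

$$
\|\kappa-\kappa^*\|\le K(m+\delta+\eta^2),\qquad \operatorname{Re}\lambda_1\ge2c_0m-K(\delta+\eta^2). \tag{12}
$$

Choose $\mu$, and then $\delta$ and $\eta$, so that $K(2\mu+\delta+\eta^2)<\varrho$ and $K(\delta+\eta^2)\le c_0\mu/4$. This excludes the second event in (8).

*Step 3: the third event is atypical.* Suppose that $m(t_*)=2\mu$, and define $t_\mu\le\mu R^2$ by $m(t_\mu)=\mu$. By (12), $\operatorname{Re}\lambda_1\ge-c_0\mu/4$ on $[0,t_\mu]$ and $\operatorname{Re}\lambda_1\ge c_0\mu$ on $[t_\mu,t_*]$. On the latter interval,

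$$
\tfrac d{dt}|w_1|^2\ge2c_0\mu|w_1|^2-K|w_1|(\epsilon+f).
$$

Integrating and using (10), we get

$$
\epsilon\int_{t_\mu}^{t_*}|w_1|^2\,dt\le K\eta^2/\mu\le\mu/2
$$

for small $\eta$. But $m$ increases by $\mu$ on this interval, so $t_*-t_\mu\ge\mu R^2/2$. Hence

$$
\int_0^{t_*}\operatorname{Re}\lambda_1\,dt\ge\tfrac14c_0\mu^2R^2 .
$$

Also $\int_0^{t_*}\|x\|^2dt\le KR$ by (10). By Lemma 4(a), these initial conditions lie in a set of exponentially small measure.

*Step 4: the burst.* For typical initial conditions we therefore have $\|x(t_*)\|=\eta\sqrt R$. By (9), $x(t_*)$ lies within $K\eta^3\sqrt R$ of the span of $N(\lambda_1)$ and $N(\lambda_2)$. The projection $\Pi$ is uniformly injective on this span, since its kernel is spanned by $B$ and $T$ is invertible at $\epsilon=0$. For small $\eta$ it follows that $\|\Pi e(t_*)\|\ge c\eta\sqrt R$. The lower bound on $t_*$ follows from (i). ∎

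### 4.2. Second-Order Plants with a Sinusoidal Reference

Let

$$
A=\begin{bmatrix}0&1\\-a_1&-a_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad r=\sin\omega t,\qquad d=0, \tag{13}
$$

with $a_1,a_2,\omega>0$. Then $x_m$ is persistently exciting, $N(s)=(1,s)^{\mathsf T}$, and $\mathsf H$ is the open positive quadrant. The entries $C_1=G(0)\chi(0)$ and $C_2=B^{\mathsf T}PB$ of $C$ are positive. The first entry of $\Pi e$ is the first entry of $e$. We assume the phase-lag condition

$$
-2\omega\operatorname{Im}G(i\omega)>|1-\omega^2|\operatorname{Re}G(i\omega). \tag{14}
$$

For $\omega=1$ this says only that $y_m$ lags $r$.

**Theorem 7.** *Assume (13) and (14). Fix any compact $\mathsf S\subset\mathsf H$ and any integer $J\ge1$. For typical initial conditions in $\mathsf D_R(\mathsf S)$, there are times $0=s_0<t_1<s_1<\dots<t_J<s_J$ such that the following hold for $1\le j\le J$. The constants may depend on $\mathsf S$ and $J$.*

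*(i) We have $cR^2\le t_j-s_{j-1}\le KR^2$, and on $[s_{j-1},t_j]$,*

$$
\|x(t)\|\le K\big(1/R+e^{-c(t-s_{j-1})}+e^{-c(t_j-t)}\big).
$$

*(ii) The matrix $A_\kappa$ is Hurwitz at time $s_{j-1}$ and has a positive eigenvalue throughout $[t_j-cR^2,t_j]$.*

*(iii) We have $s_j-t_j\le K\log R$ and $\max_{[t_j,s_j]}|x_1|\ge c\sqrt R$.*

The proof alternates between two lemmas, one for the quiet intervals and one for the bursts. On the half-plane $\kappa_2>0$, write $\kappa=\rho(-\sin\vartheta,\cos\vartheta)$ with $|\vartheta|<\pi/2$. Every compact convex subset of this half-plane is regular, $\lambda_1=\tan\vartheta+O(\epsilon)$ on it, and $\mathsf H=\{\vartheta<0\}$.

By (4), the equation $d\kappa/d\tau=F(\kappa)$ becomes

$$
\frac{d\rho^2}{d\tau}=-\operatorname{Re}G(i\omega),\qquad
\rho^2\frac{d\vartheta}{d\tau}=\frac{-\omega\rho^2\operatorname{Im}G(i\omega)+(1-\omega^2)\kappa_1\kappa_2\operatorname{Re}G(i\omega)}{2(\kappa_1^2+\omega^2\kappa_2^2)}. \tag{15}
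$$

By (14), the last fraction lies between two positive constants. Hence $d\log\rho/d\vartheta$ is bounded. Solutions from a compact subset of $\mathsf H$ thus reach every angle $\vartheta_1\in(0,\pi/2)$ in bounded time, with $\rho$ bounded away from zero. Uniformly over these solutions,

$$
\int_{\{\vartheta\le\vartheta_1\}}\tan\vartheta\,d\tau\to\infty\qquad\text{as }\vartheta_1\to\pi/2. \tag{16}
$$

We also use the variable $\sigma=x_2-x_1\tan\vartheta=\kappa^{\mathsf T}x/\kappa_2$. On a regular set, (1) gives

$$
\dot x_1=x_1\tan\vartheta+\sigma,\qquad \dot\sigma=-R\kappa_2\sigma+O\big(1+(1+\|\dot\kappa\|)\|x\|\big). \tag{17}
$$

**Lemma 8.** *Fix a compact $\mathsf S\subset\mathsf H$, an angle $\vartheta_1\in(0,\pi/2)$, and $K_0>0$. There is $\vartheta_0\in(0,\vartheta_1)$ with the following property.*

*Suppose that $\kappa(s)\in\mathsf S$, $|x_1(s)|\le1$ and $|x_2(s)|\le K_0$. Let $\kappa_a$, with angle $\vartheta_a$, solve $\dot\kappa_a=\epsilon^2F(\kappa_a)$ with $\kappa_a(s)=\kappa(s)$. Let $t'$ be the first time after $s$ at which $|x_1|=2$ or $\vartheta_a=\vartheta_1$. Then $\vartheta_a(t')\ge\vartheta_0$ and $|\sigma(t')|\le K\epsilon$. On $[s,t']$,*

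$$
\|\kappa-\kappa_a\|\le K\epsilon,\qquad \|x(t)\|\le K\big(\epsilon+e^{-c(t-s)}+e^{-c(t'-t)}\big).
$$

*Proof.* Choose a regular set $\mathsf U$ whose interior contains all arcs of (15) from $\mathsf S$ to the angle $\vartheta_1$. While $\kappa\in\mathsf U$ and $|x_1|\le2$, equation (17) shows that $|\sigma|$ cannot reach $|\sigma(s)|+1$. Thus $\|x\|\le K$, and

$$
|\sigma(t)|\le Ke^{-cR(t-s)}+K\epsilon. \tag{18}
$$

Let $X^\sharp$ be the refined forced response of Lemma 11 in the Appendix. In this proof put $w=T^{-1}(x-X^\sharp)$. We have $\|\dot\kappa\|\le K\epsilon$ and $\|g(t,x)-g(t,X^\sharp)\|\le K\|w\|$, so that lemma gives

$$
\dot w_j=\lambda_jw_j+O\big(\epsilon\|w\|+e^{-c_1R^2}\big),\qquad j=1,2. \tag{19}
$$

Also $\dot\kappa=-\epsilon Xy_m+O(\epsilon^3+\epsilon\|w\|)$. Integrate the terms of frequency $\pm2\omega$ by parts, and apply Gronwall's inequality over a time $O(R^2)$. This gives

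$$
\|\kappa(t)-\kappa_a(t)\|\le K\epsilon\Big(1+\int_s^t\|w\|\,d\tau\Big). \tag{20}
$$

Let $t''$ be the earliest of $t'$, the first time $\kappa$ reaches $\partial\mathsf U$, and the first time $\int_s^t\|w\|\,d\tau=\sqrt R$. By (20), $\kappa$ does not reach $\partial\mathsf U$, and $\lambda_1=\tan\vartheta_a+O(\sqrt\epsilon)$ on $[s,t'']$. Since $\lambda_2\le\lambda_1$,

$$
\tfrac d{dt}\|w\|\le(\tan\vartheta_a+K\sqrt\epsilon)\|w\|+Ke^{-c_1R^2}. \tag{21}
$$

Choose $\tau_0,c_2>0$ such that $\tan\vartheta_a\le-c_2$ for $t-s\le\tau_0R^2$. Choose $\vartheta_0$ so small that, along each arc of (15) under consideration,

$$
\int_{\{0\le\vartheta\le\vartheta_0\}}\tan\vartheta\,d\tau\le\tfrac12\min\{c_1,\ c_2\tau_0\}.
$$

We divide $[s,t'']$ into three stages.

In the first stage, $t-s\le\tau_0R^2$. Here (21) gives $\|w\|\le Ke^{-c(t-s)}+Ke^{-c_1R^2}$, while (17) and (18) give $|x_1|\le1+K\epsilon$.

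The second stage lasts until $\vartheta_a=\vartheta_0$. The term $K\sqrt\epsilon$ in (21) contributes only $O(R^{3/2})$ to the exponent, so the choice of $\vartheta_0$ gives $\|w\|\le e^{-cR^2}$. No stopping condition is met in these two stages.

In the third stage, $\lambda_1\ge c$. Solve (19) backward from $t''$ for $w_1$, and forward from the start of the stage for $w_2$. Then

$$
\|w(t)\|\le Ke^{-c(t''-t)}+Ke^{-cR^2}+K\epsilon\int e^{-c|t-\tau|}\|w(\tau)\|\,d\tau,
$$

where the integral is over this stage. Integrating in $t$ and absorbing the last term bounds the integral of $\|w\|$ over this stage by $K$.

Altogether $\int_s^{t''}\|w\|\,d\tau\le K$, so $t''=t'$. The stated bounds follow from (18), (20) and the pointwise estimates in the three stages. ∎

To describe a burst, let $\vartheta_c=\arctan(C_1/C_2)$ and

$$
W(\vartheta)=\int_0^\vartheta\frac{2\sin\alpha}{C_1+C_2\tan\alpha}\,d\alpha,\qquad -\vartheta_c<\vartheta<\pi/2 .
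$$

This function decreases from $+\infty$ to $0$ on $(-\vartheta_c,0]$ and increases on $[0,\pi/2)$. Each $\vartheta^+>0$ thus has a unique partner $\vartheta^-<0$ with $W(\vartheta^-)=W(\vartheta^+)$.

**Lemma 9.** *Suppose that at time $t'$ we have $|x_1|=2$ and $|\sigma|\le\sqrt\epsilon$, and that the coordinates $(\rho^+,\vartheta^+)$ of $\kappa$ lie in a fixed compact subset of $(0,\infty)\times(0,\pi/2)$. Then there is $s'\in(t',\,t'+K\log R]$ with $|x_1(s')|=1$ and $|x_2(s')|\le K$ such that, uniformly as $R\to\infty$,*

$$
\rho(s')=\rho^++o(1),\qquad\vartheta(s')=\vartheta^-+o(1),\qquad \max_{[t',s']}x_1^2=R\rho^+\big(W(\vartheta^+)+o(1)\big).
$$

*On $[t',s']$, the gain $\kappa$ stays in a fixed regular set and $\|x\|\le K\sqrt R$.*

*Proof.* Put $E=x_1^2/(R\rho)$ and $W^+=W(\vartheta^+)$. Follow the solution as long as

- $t-t'\le\log^2R$ and $E\le2W^+$,
- $\rho\in[\rho^+/2,2\rho^+]$, and
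- $\vartheta$ stays in a fixed small enlargement of $[\vartheta^-,\vartheta^+]$ inside the domain of $W$.

During this time (17) gives $|\sigma|\le K\sqrt\epsilon$, so $x=x_1(1,\tan\vartheta)^{\mathsf T}+O(\sqrt\epsilon)$. Substitution into (1) yields

$$
\dot\rho=O(\sqrt\epsilon),\qquad \dot\vartheta=-E\,\frac{C_1+C_2\tan\vartheta}{\cos\vartheta}+O(\sqrt\epsilon),\qquad \dot E=2E\tan\vartheta+O(\sqrt\epsilon).
$$

Hence $\rho=\rho^++o(1)$ and $E+W(\vartheta)=W^++o(1)$. Only the time restriction can therefore fail. Moreover, $|\vartheta|\ge c$ whenever $E\le W^+/2$.

Initially $\vartheta\ge c$. By (17), $|x_1|$ grows exponentially until $E=W^+/2$, which takes time $O(\log R)$.

While $E\ge W^+/4$ we have $\dot\vartheta\le-c$, so $E$ falls to $W^+/4$ within bounded time. At the first such time $\dot E\le0$, which forces $\vartheta\le-c$. The angle has thus passed through zero, where $E=W^++o(1)$.

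From then on $|x_1|$ decays exponentially, so $E$ remains below $W^+/2$ and $\vartheta\le-c$. It reaches $|x_1|=1$ after a further time $O(\log R)$, well within the time restriction. At that moment $E=o(1)$, and so $\vartheta=\vartheta^-+o(1)$. ∎

*Proof of Theorem 7.* We construct the times inductively. The induction hypothesis is that, for typical initial conditions,

- $s_j\le KR^2$, and $\kappa(s_j)$ lies in a fixed compact set $\mathsf S_j\subset\mathsf H$;
- $|x_1(s_j)|\le1$ and $|x_2(s_j)|\le K$;
- on $[0,s_j]$, the gain stays in a fixed regular set and $\|x\|\le K\sqrt R$.

This holds for $j=0$. Given it for $j$, we have $\int_0^{s_j}\lambda_1\,dt\ge-K_1R^2$ for some constant $K_1$. By (16), choose $\vartheta_1$ so that the integral in (16) is at least $K_1+2$ along every arc from $\mathsf S_j$. Apply Lemma 8 with $s=s_j$.

If $\vartheta_a(t')=\vartheta_1$, then $\int_0^{t'}\lambda_1\,dt\ge R^2$. Also $\int_0^{t'}\|x\|^2dt\le KR^2$, since $\dot V=-e^{\mathsf T}Qe$ and $t'\le KR^2$. By Lemma 4(b), this case is atypical.

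Otherwise $|x_1(t')|=2$ and $\vartheta_0\le\vartheta_a(t')<\vartheta_1$, so Lemma 9 applies. Set $t_{j+1}=t'$ and $s_{j+1}=s'$. Lemma 8 gives (i) and (ii). Lemma 9 gives (iii) and the induction hypothesis for $j+1$. ∎

### 4.3. Consequence for Invariant Regions

We now compare these examples with Theorem 1. When $\mathsf S$ is a ball, the points of $\mathsf D_R(\mathsf S)$ with $|\phi^{\mathsf T}x|\le1$ form a set of measure at least $cR^{n-1}$, and $\dot z$ is bounded on it. For $n=1$, all of these points belong to one invariant region with bounded velocity. In our examples almost none of them do.

**Corollary 10.** *In the setting of Theorem 6 or Theorem 7, let $d=0$. Let $\mathsf M$ be an invariant set of points $(t,x,\phi)$ on which $\|\dot z\|\le\psi(\|z\|)$, where $\psi$ is nondecreasing and $\psi(s)=o(s)$ as $s\to\infty$. Then the section of $\mathsf M$ at $t=0$ meets $\mathsf D_R(\mathsf S)$ within a set of measure at most $e^{-cR^2}$.*

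*Proof.* A solution from $\mathsf D_R(\mathsf S)$ has $\|z\|\le KR$. If it lies in $\mathsf M$, then $\sup_t\|\dot z\|=o(R)$. A typical solution, however, reaches $\|\Pi e\|\ge c\sqrt R$. By (3), $|y|\ge c\sqrt R$ at some time, and at that time $\|\dot\phi\|=\|x\|\,|y|\ge cR$. ∎

## 5. Worked Examples

For a second-order example, take (13) with $a_1=1$, $a_2=2$, $Q=2I$ and $r=\sin t$. Then

$$
P=\begin{bmatrix}3&1\\1&1\end{bmatrix},\qquad C=\begin{bmatrix}1\\1\end{bmatrix},\qquad G(s)=\frac1{s+1},
$$

and (14) holds. Equation (15) becomes $d\rho^2/d\tau=-\frac12$ and $\rho^2\,d\vartheta/d\tau=\frac14$. Between bursts, the gain thus follows a logarithmic spiral $\rho\propto e^{-\vartheta}$. During a burst it jumps back into $\mathsf H$ along a circle.

Start from $\phi(0)=-R(1,1)^{\mathsf T}/\sqrt2$ and any $\|x(0)\|\le1$. By Lemma 8, the controller ceases to be stabilizing at time $\big(2(1-e^{-\pi/2})+o(1)\big)R^2$. The Lyapunov function is nonincreasing throughout.

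For a third-order example, take

$$
A=\begin{bmatrix}0&1&-1\\0&0&1\\-1&-4&-3\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix}.
$$

Here $\chi(s)=(s+1)^3$ and $N(s)=(1-s,\ s,\ s^2)^{\mathsf T}$, so $N(0)^{\mathsf T}N'(0)=-1$. For any $Q\succ0$, Theorem 6 applies to the persistently exciting reference $r=\sin\omega t+\sin t$ once $\omega>0$ is small enough.

## 6. Conclusions

For scalar plants, the invariant region of slow convergence exists for every bounded reference. At every higher order there are persistently excited, disturbance-free adaptive systems in which the slow motion from a stabilizing gain typically ends in a burst. The burst arrives after a time of order $R^2$. Its height, measured by $\|\Pi e\|$, is of order $\sqrt R$, which by Theorem 2 is the largest possible. A long interval of bounded signals is therefore no evidence that the worst of the transient is over.

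The results are asymptotic in $R$ and concern open-loop reference models only. They do not exclude very thin invariant sets, and they do not decide whether a prescribed initial state, such as $x(0)=0$, leads to a burst. Theorem 6 concerns an open set of gain directions, and other directions may behave differently. The second-order bursts depend on an exponentially small mode, and we do not claim that they survive disturbances.

## References

[1] B. D. O. Anderson, Adaptive systems, lack of persistency of excitation and bursting phenomena, *Automatica* 21 (1985), 247–258.

[2] S. Boyd and S. S. Sastry, Necessary and sufficient conditions for parameter convergence in adaptive control, *Automatica* 22 (1986), 629–639.

[3] M. D. España and L. Praly, On the global dynamics of adaptive systems: a study of an elementary example, *SIAM J. Control Optim.* 31 (1993), 1143–1166.

[4] L. Hsu and R. R. Costa, Bursting phenomena in continuous-time adaptive systems with a σ-modification, *IEEE Trans. Automat. Control* 32 (1987), 84–86.

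[5] B. M. Jenkins, A. M. Annaswamy, E. Lavretsky and T. E. Gibson, Convergence properties of adaptive systems and the definition of exponential stability, *SIAM J. Control Optim.* 56 (2018), 2463–2484. Section numbers refer to arXiv:1511.03222.

[6] P. Kokotović, B. Riedle and L. Praly, On a stability criterion for continuous slow adaptation, *Systems Control Lett.* 6 (1985), 7–14.

[7] A. P. Morgan and K. S. Narendra, On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$, *SIAM J. Control Optim.* 15 (1977), 163–176.

[8] A. I. Neishtadt, The separation of motions in systems with rapidly rotating phase, *J. Appl. Math. Mech.* 48 (1984), 133–139.

[9] A. I. Neishtadt, Persistence of stability loss for dynamical bifurcations I, *Differential Equations* 23 (1987), 1385–1391.

[10] O. Nouwens, A. M. Annaswamy and E. Lavretsky, Analysis of slow convergence regions in adaptive systems, *Proc. American Control Conference*, 2016.

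[11] S. Townley, An example of a globally stabilizing adaptive controller with a generically destabilizing parameter estimate, *IEEE Trans. Automat. Control* 44 (1999), 2238–2241.

[12] K. S. Tsakalis, Bursting scenaria in adaptive algorithms: performance limitations and some remedies, *Kybernetika* 33 (1997), 17–40.

[13] Z. Zang and R. R. Bitmead, Transient bounds for adaptive control systems, *IEEE Trans. Automat. Control* 39 (1994), 171–175.

## Appendix A. The Refined Forced Response

**Lemma 11.** *Assume (13), and let $\mathsf U\subset\{\kappa_2>0\}$ be compact. There is $c_1>0$ such that, for all large $R$, there is a real $C^1$ function $X^\sharp(t,\kappa)$ on $\mathbb R\times\mathsf U$ with $X^\sharp=X+O(\epsilon^3)$, $\partial_\kappa X^\sharp=O(\epsilon)$, and*

$$
\partial_tX^\sharp+\epsilon\,(\partial_\kappa X^\sharp)\,g(t,X^\sharp)=A_\kappa X^\sharp+Br+O\big(e^{-c_1R^2}\big).
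$$

*Proof.* Let $\mathsf U_\varrho$ denote the open $\varrho$-neighborhood of $\mathsf U$ in $\mathbb C^2$. Fix $\varrho$ so that $\operatorname{Re}\kappa_2\ge c$ and $|\operatorname{Im}(\kappa_1/\kappa_2)|\le\omega/2$ on $\mathsf U_{2\varrho}$. On this set $X$ is holomorphic in $\kappa$, and $\|X\|\le K_1\epsilon$ for some $K_1$.

The eigenvalues of $A_\kappa$ there are $\lambda_1=-\kappa_1/\kappa_2+O(\epsilon)$ and $\lambda_2=-R\kappa_2+O(1)$. The eigenvectors $(1,\lambda_1)$ and $(1/\lambda_2,1)$ are uniformly independent. Put $h=\pi/\omega$. Since $|\operatorname{Im}\lambda_1|h\le\pi/2+o(1)$, the matrices $(I+e^{A_\kappa h})^{-1}$ and $e^{A_\kappa\tau}$, $0\le\tau\le h$, are bounded uniformly in $R$.

Consider continuous functions $Y(t,\kappa)$ that are holomorphic in $\kappa$ and satisfy $Y(t+h,\kappa)=-Y(t,\kappa)$. This class contains $X$ and is preserved by the operators

$$
\mathcal GY(t)=(I+e^{A_\kappa h})^{-1}\int_0^he^{A_\kappa\tau}Y(t-\tau)\,d\tau,\qquad 
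\mathcal N(Y)=\epsilon\,(\partial_\kappa Y)\,g(t,Y).
$$

The operator $\mathcal G$ is bounded in the supremum norm, uniformly in $R$, and $(\partial_t-A_\kappa)\mathcal GY=Y$.

Suppose that $\|Y\|,\|Z\|\le2K_1\epsilon$ on one of the neighborhoods of $\mathsf U$. On the neighborhood whose radius is smaller by $\varrho/j_1$, Cauchy's estimate gives

$$
\|\mathcal G\mathcal N(Y)-\mathcal G\mathcal N(Z)\|\le K_2\,\epsilon^2j_1\,\sup\|Y-Z\| .
$$

Take $j_1=\lfloor R^2/(2K_2)\rfloor$, and define $X_0=0$ and $X_{j+1}=X-\mathcal G\mathcal N(X_j)$. By induction, for $0\le j\le j_1$,

$$
\|X_{j+1}-X_j\|\le2^{-j}K_1\epsilon\quad\text{and}\quad\|X_{j+1}\|\le2K_1\epsilon\qquad\text{on }\mathsf U_{2\varrho-j\varrho/j_1}.
$$

Set $X^\sharp=X_{j_1+1}$, which is real for real $\kappa$. Cauchy's estimate on $\mathsf U_\varrho$ shows that, on $\mathsf U$,

$$
\partial_\kappa X^\sharp=O(\epsilon),\qquad X^\sharp-X=-\mathcal G\mathcal N(X_{j_1})=O(\epsilon^3).
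$$

The residual in the stated equation is $\mathcal N(X_{j_1+1})-\mathcal N(X_{j_1})=O(2^{-j_1})$. ∎
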